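\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\let\g\gamma
\let\e\varepsilon
\newcommand{\vv}{\vec{v}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sw}{\mathrm{sw}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Price of Truthfulness in Perturbation Stable\\ Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fikioris and Fotakis call a Combinatorial Auction \emph{$\g$-stable} if its unique optimal allocation survives the inflation, by a factor of $\g$, of one bidder's value for one item. For $2$-stable subadditive valuations, giving each item to its highest bidder is optimal, and in the submodular case this optimum can be reached truthfully. We show that beyond submodularity, incentives can remove the entire benefit of stability. We fix any constant $\g\ge2$ and consider mechanisms for $m$ items that are truthful in expectation on a whole class of valuations, but whose welfare is evaluated only on $\g$-stable profiles. For subadditive bidders, every constant ratio above $1/2$ requires $2^{\Omega(m)}$ bits of communication. So with two bidders, selling all items as one bundle is essentially optimal. For XOS bidders, the best ratio with polynomial communication is $1-\Theta(1/\g)$. Finally, for constant $\e>0$, any $n\ge2$ and infinitely many $m$, we construct a class of valuations with complementarities on which the highest-bidder rule still solves all stable profiles, a protocol with $O(m)$ bits achieves ratio $1-\e$ on \emph{all} profiles of $n$ bidders, and a truthful-in-expectation mechanism needs $2^{\Omega(m/n^3)}$ bits to beat $(1+\e)/n$. To our knowledge, this is the first class of valuations that separates the approximation power of truthful-in-expectation auctions from that of algorithms in the communication model. The gap is essentially the largest possible for $n$ bidders.

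\medskip\noindent{\bf Keywords:} Combinatorial Auctions, Perturbation Stability, Truthfulness in Expectation, Communication Complexity
\end{abstract}

\section{Introduction}
\label{s:intro}

Combinatorial Auctions (CAs) are the standard setting for asking how much efficient algorithms lose when they must also provide incentives. There is a set $M$ of $m$ items and there are $n$ bidders. Bidder $i$ privately knows a \emph{valuation} $v_i:2^M\to\mathbb{R}_{\ge0}$, which is monotone and has $v_i(\emptyset)=0$. An \emph{allocation} is a tuple $S=(S_1,\ldots,S_n)$ of disjoint bundles, and we want to maximize its \emph{social welfare} $\sw(S)=\sum_iv_i(S_i)$.

A valuation $v$ is \emph{submodular} if its marginal values are non-increasing, \emph{XOS} if it is a maximum of non-negative additive functions, and \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. We call $v$ \emph{item-subadditive} if the last inequality holds whenever $T$ is a single item. Each of these four classes is contained in the next, and the last one allows for complementarities between large bundles. A valuation takes exponentially many bits to describe, so a basic requirement on an auction is that it communicates little.

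\subsection{Perturbation Stability and Incentives}

Building on the stability notion of Bilu and Linial \cite{BL10} and on work on the endowment effect \cite{BDO18}, Fikioris and Fotakis \cite{FF20} proposed to evaluate auctions on instances with a robust optimum.

\begin{definition}[\cite{FF20}]
Let $\g\ge1$. The \emph{$\g$-perturbation} of a profile $\vv=(v_1,\ldots,v_n)$ on bidder $i$ and item $j$ replaces $v_i(S)$ with $v_i(S)+(\g-1)v_i(S\cap\{j\})$. The profile is \emph{$\g$-stable} if one allocation is the unique optimum of $\vv$ and of each of its $\g$-perturbations.
\end{definition}

Stability makes optimization trivial. The \emph{highest-bidder rule}, which gives each item $j$ to the bidder with the largest $v_i(\{j\})$, is optimal on all $2$-stable subadditive profiles \cite{FF20}, and the proof needs only item-subadditivity. Fikioris and Fotakis also gave a mechanism, the Extended Parallel 2nd Price Auction (EP2A). It offers each item to its highest bidder at the second highest bid, and lets each bidder buy her favorite subset of the items offered to her. EP2A is truthful for all subadditive valuations and optimal on $2$-stable submodular profiles. It is not optimal on stable subadditive profiles, as a variant of their Lemma~2 shows.

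\begin{example}
Let $m>2\g+1$. Alice values $M$ at $4\g$ and every other non-empty bundle at $2\g$. Bob values every non-empty bundle at $1$. The profile is subadditive and $\g$-stable, and the optimum gives $M$ to Alice. EP2A offers her all items at price $1$ each. She buys one, and half of the welfare is lost.\qed
\end{example}

Is this a weakness of item prices, or of truthfulness itself? We study this question under the requirements that EP2A meets in the submodular case: the mechanism must be truthful on all profiles of a class, and must achieve good welfare on the stable ones. Stability is a property of the whole profile, so a bidder cannot tell from her own valuation whether it holds.

\subsection{Contributions}

Our lower bounds allow arbitrary communication and randomization. They assume only truthfulness in expectation (TIE), and hold even if the payments are never computed. In this overview, $\g\ge2$ and $\e>0$ are constants.

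In Section~\ref{s:subadditive}, we show that a TIE mechanism for subadditive bidders needs $2^{\Omega(m)}$ bits to achieve ratio $1/2+\e$ on $\g$-stable profiles (Theorem~\ref{thm:sub}). With two bidders, a second price auction for the grand bundle achieves $1/2$ on every profile, and no efficient algorithm does significantly better in the worst case \cite{EFN19}. Thus for two bidders, stability raises the ratio of algorithms from $1/2$ to $1$ and leaves the ratio of truthful mechanisms at $1/2$.

The proof reduces worst-case instances to stable ones. If single items have small value, a profile can be made stable by adding to each valuation a tiny function, which we call a \emph{hint}. Together the two hints reveal the optimum, but each of them alone reveals little. Truthfulness implies that, on average, the value a bidder receives hardly depends on her own hint. So the mechanism does almost as well with two independent hints, which the bidders can guess without knowing the optimum.

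In Section~\ref{s:many}, we show that the loss can be polynomial (Theorem~\ref{thm:many}). We construct a class of item-subadditive valuations on which a TIE mechanism needs $2^{\Omega(m/n^3)}$ bits to beat $(1+\e)/n$ on stable profiles. The construction works once $m$ is of order $n^3\log n$, and the grand bundle auction achieves $1/n$. Moreover, a protocol with $O(m)$ bits achieves $1-\e$ on \emph{every} profile from this class. So the theorem also separates TIE mechanisms from algorithms in the usual worst-case sense, by a factor that can be as large as $m^{1/3-\zeta}$ for any constant $\zeta>0$. A subadditive version of the class gives a gap of $1-\e$ versus $\frac12+\frac1{2n}+\e$.

In Section~\ref{s:xos}, we show that stability does help with XOS bidders, but only gradually. EP2A achieves $1-\frac1{\g-1}$ on $\g$-stable profiles, whereas a TIE mechanism needs $2^{\Omega(m)}$ bits to achieve $1-\frac1{4000\g}$ (Theorem~\ref{thm:xos}).

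Two limitations should be noted. We do not show that $1/2$ can be achieved truthfully with more than two subadditive bidders. Also, the classes in Theorem~\ref{thm:many} are built for the proof, so it gives no worst-case separation for the class of all XOS or all subadditive valuations.

\subsection{Previous Work}

The closest result is \cite[Theorem~6]{FF20}: a deterministic dominant-strategy mechanism that uses only value queries and is exactly optimal on stable submodular profiles needs exponentially many queries. Demand queries circumvent that bound. We use an idea from its proof, that a bidder may deviate from an unstable profile to a stable one. We also follow the approach of Dobzinski \cite{Dob11}, extended to TIE mechanisms by Dughmi and Vondr\'ak \cite{DV11}, of showing that it is hard to give a single bidder her best option. Those lower bounds do not apply to general communication.

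Without incentives, beating $1/n$ for general valuations requires exponential communication \cite{NS06}. For subadditive valuations, $1/2$ is achievable \cite{Fei09} and optimal \cite{DNS10,EFN19}. With incentives, Lavi and Swamy \cite{LS05} gave a TIE mechanism that matches the algorithmic ratio $\Theta(m^{-1/2})$ for general valuations. Universally truthful mechanisms achieve $\Omega((\log\log m)^{-3})$ for subadditive bidders \cite{AKS21} and $\Omega(1/\log\log m)$ for XOS bidders \cite{RS26}.

Assadi et al.\ \cite{AKSW20} proved the first communication separation between truthful auctions and algorithms, $\frac34-\frac1{240}$ versus $\frac34$ for two XOS bidders. Ron et al.\ \cite{RTWZ24} proved a gap of about $0.366$ versus $1/2$ for deterministic mechanisms and three bidders who are subadditive or single-minded. Both rely on the taxation complexity framework of Dobzinski \cite{Dob16}, who showed that it fails for TIE mechanisms. Polynomial gaps are known for deterministic mechanisms under the stronger requirement of dominant strategies in the protocol itself \cite{DRV22,Qiu26}. Qiu \cite{Qiu26} also uses EP2A to beat $1/2$ for two submodular bidders. For particular social choice functions, implementation can take exponentially more communication than evaluation \cite{DR21,RSTWZ21}. Our bounds instead apply to every allocation rule with a good approximation ratio.

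\section{Notation and Preliminaries}
\label{s:prelims}

We assume $n\ge2$, write $j$ for $\{j\}$, and let $x^+=\max\{x,0\}$. A \emph{mechanism} is a protocol with public coins in which the bidders write on a common blackboard. The transcript and the coins determine an allocation $S(\vv)$, and the \emph{communication} is the maximum number of bits written. The \emph{ratio} on $\vv$ is the expected welfare divided by the optimal welfare. For upper bounds we make the usual assumption that a value can be sent with polynomially many bits.

A mechanism is \emph{TIE} on a class $\V$ if there are functions $p_i:\V^n\to\mathbb{R}$ such that for all $\vv\in\V^n$, all $i$ and all $t\in\V$,
\[
\E[v_i(S_i(\vv))]-p_i(\vv)\ \ge\ \E[v_i(S_i(t,\vv_{-i}))]-p_i(t,\vv_{-i}).
\]
This covers dominant-strategy, universally truthful and ex-post incentive compatible mechanisms on $\V^n$. When $i$ and $\vv_{-i}$ are fixed, we write $S(t)$ for the bundle of bidder $i$ and $U(t)$ for her expected utility when she truthfully reports $t$. Then for all $t,t'\in\V$,
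\begin{equation}\label{eq:ic}
U(t')-U(t)\ \ge\ \E\big[(t'-t)(S(t))\big].
\end{equation}
Adding the same inequality with $t$ and $t'$ exchanged gives \emph{weak monotonicity}:
\begin{equation}\label{eq:wmon}
\E\big[(t'-t)(S(t'))\big]\ \ge\ \E\big[(t'-t)(S(t))\big].
\end{equation}

We use two lower bounds for two-party randomized protocols with small constant error.
\begin{itemize}
\item \emph{Unique disjointness} \cite{KS92,Raz92}. Given $x,z\in\{0,1\}^N$ with at most one coordinate where both are $1$, deciding whether there is such a coordinate takes $\Omega(N)$ bits.
\item \emph{Gap-$\ell_\infty$} \cite{BJKS04}. Given $x,z\in\{0,\ldots,D\}^N$, distinguishing $\|x-z\|_\infty\le1$ from $\|x-z\|_\infty\ge D$ takes $\Omega(N/D^2)$ bits.
\end{itemize}
For even $b$, a \emph{code} is a family of subsets of $[b]$ of size $b/2$ such that $|X\setminus X'|\ge b/5$ for all distinct members $X,X'$. By Hoeffding's inequality, a random $X'$ violates this condition for a fixed $X$ with probability at most $e^{-b/100}$. Hence greedy selection gives a code with at least $e^{b/100}$ sets.

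\smallskip\noindent{\bf Properties of Stable Valuations.}
The first lemma is from \cite{FF20}. We include the proof to show that item-subadditivity is enough.

\begin{lemma}\label{lem:ff}
Let $\vv$ be $\g$-stable with optimum $O$. Then $v_i(O_i)-v_i(O_i\setminus j)>(\g-1)v_k(j)$ for all $j\in O_i$ and $k\ne i$. If $\g\ge2$ and the valuations are item-subadditive, the highest-bidder rule outputs $O$.
\end{lemma}

\begin{proof}
In the perturbation on $k$ and $j$, moving $j$ from $i$ to $k$ raises the value of $k$ by at least $(\g-1)v_k(j)$ and strictly lowers the welfare. This gives the inequality. By uniqueness and monotonicity, $O$ allocates all items. Under the additional assumptions, $v_i(j)\ge v_i(O_i)-v_i(O_i\setminus j)>v_k(j)$.
\end{proof}

\begin{lemma}\label{lem:criterion}
Let $O$ be a partition of $M$. Suppose that every allocation $S\ne O$ satisfies
\[
\sw(O)-\sw(S)>(\g-1)\max\{v_k(j):k\in[n],\ j\in S_k\setminus O_k\},
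\]
where $\max\emptyset=0$. Then $\vv$ is $\g$-stable with optimum $O$.
\end{lemma}

\begin{proof}
The perturbation on $k$ and $j$ changes $\sw(S)-\sw(O)$ by $(\g-1)v_k(j)(\one[j\in S_k]-\one[j\in O_k])$.
\end{proof}

\noindent{\bf Hints.}
Fix $\kappa>0$ and an integer $R\ge1$. Let $\kappa_r=\kappa(3\g)^r$ and $\eta=3\kappa_R$. A \emph{hint} is specified by a \emph{rank} in $\{0,\ldots,R\}$ for each item and by \emph{quotas} $d_1,\ldots,d_R\in\{0,\ldots,m\}$. If $M_r$ is the set of items of rank $r$, the hint is the valuation
\[
h(S)=\sum_{r\ge1:\ d_r\ge1}\kappa_r\Big(\one\big[S\cap M_r\ne\emptyset\big]+\one\big[|S\cap M_r|\ge d_r\big]\Big).
\]
The $r$-th term depends only on $S\cap M_r$, and lies in $\{\kappa_r,2\kappa_r\}$ when this set is non-empty. So $h$ is subadditive. Also, $h\le\eta$, and $h(j)\le2\kappa_r$ for an item $j$ of rank $r$.

We say that hints $h_1,\ldots,h_n$ \emph{point to} a partition $O$ if two conditions hold for every $i$. First, each item of $O_i$ has a strictly higher rank in $h_i$ than in any other hint. Second, each quota $d_r$ of $h_i$ equals the number of items of $O_i$ that have rank $r$ in $h_i$.

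\begin{lemma}[Stabilization]\label{lem:hint}
Let $u_1,\ldots,u_n$ be valuations with $u_i(j)\le\kappa$ for all $i,j$, and let the partition $O$ be optimal for them. If $h_1,\ldots,h_n$ point to $O$, then the profile $v_i=u_i+h_i$ is $\g$-stable with optimum $O$.
\end{lemma}

\begin{proof}
Let $S\ne O$. Among all pairs $(i,j)$ with $j\in O_i\setminus S_i$, choose one that maximizes the rank $r\ge1$ of $j$ in $h_i$. An item $j'\in S_k\setminus O_k$ is also missing from the bundle of its owner in $O$, so its rank in $h_k$ is at most $r-1$. This has two consequences. First, $v_k(j')\le\kappa+2\kappa_{r-1}\le\kappa_r/\g$. Second, all items of $S_i$ that have rank $r$ in $h_i$ belong to $O_i\setminus j$. So $S_i$ misses the quota $d_r$, and $h_i(S_i)\le h_i(O_i)-\kappa_r$.

For every $k$ we have $h_k(S_k)\le h_k(M)=h_k(O_k)$, and $O$ is optimal for $u_1,\ldots,u_n$. Therefore $\sw(O)-\sw(S)\ge\kappa_r$, and Lemma~\ref{lem:criterion} applies.
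\end{proof}

\section{Mechanism Design for Stable Subadditive Valuations}
\label{s:subadditive}

\begin{theorem}\label{thm:sub}
For every $\e>0$ there is $c>0$ such that the following holds for all sufficiently large $m$, all $n\ge2$ and all $1\le\g\le m^c$. A mechanism that is TIE on subadditive valuations and has ratio at least $1/2+\e$ on all $\g$-stable subadditive profiles communicates at least $2^{cm}$ bits.
\end{theorem}

It suffices to prove this for the ratio $1/2+4\e$, where $K=1/\e\ge16$ is an integer. Constants in this section may depend on $\e$. Let $\tau=2^{K+1}/m$.

We start with a hard worst-case problem. Alice and Bob hold subadditive valuations $u_1,u_2$ with $u_i(M)=1-\e$ and $u_i(j)\le\tau$ for all $j$, whose values are integer multiples of $\e^3/(2m)$. The pair is \emph{compatible} if some partition $O$ has $u_1(O_1)=u_2(O_2)=1-\e$. It is \emph{conflicting} if its optimal welfare is at most $1+\e$. The proof below uses a weighted version of the set cover valuations of Ezra et al.\ \cite{EFN19}. We need this version to obtain small singleton values and a randomized lower bound whose exponent is linear in $m$.

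\begin{proposition}\label{prop:worst}
There is $c_1>0$ such that for all sufficiently large $m$, distinguishing compatible from conflicting pairs takes $2^{c_1m}$ bits of randomized communication.
\end{proposition}

\begin{proof}
Draw $N=\lfloor\frac12\exp(m/(K2^{K+4}))\rfloor$ uniformly random sets $A_1,\ldots,A_N\subseteq M$. Pick $K$ distinct indices $s$, and for each pick $A_s$ or its complement. By the Chernoff bound, these $K$ sets leave fewer than $m/2^{K+1}=1/\tau$ items uncovered with probability at most $\exp(-m/2^{K+3})$. There are at most $(2N)^K$ choices, so we can fix $A_1,\ldots,A_N$ such that every choice leaves at least $1/\tau$ items uncovered.

For $\theta\in[\e,1-\e]^N$, let $\sigma_\theta(X)$ be the minimum cost of covering $X$, where $A_s$ costs $\theta_s$, its complement costs $1-\theta_s$, and each singleton costs $\tau$. This function is monotone and subadditive. Every cover of $M$ contains a complementary pair, or $K$ of the large sets, or $1/\tau$ singletons. Hence $\sigma_\theta(X)+\sigma_\theta(M\setminus X)\ge\sigma_\theta(M)\ge1$. Define
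\[
f_\theta(X)=\max\big\{\min\{\sigma_\theta(X),1/2\},\ 1-\sigma_\theta(M\setminus X)\big\}.
\]
Then $f_\theta$ is monotone and $f_\theta\le\min\{\sigma_\theta,1\}$. If $\sigma_\theta(X)<1/2$, then $f_\theta(X)=\sigma_\theta(X)$ and $f_\theta(M\setminus X)=1-\sigma_\theta(X)$. If both $X$ and its complement cost at least $1/2$, both have value $1/2$. So $f_\theta(X)+f_\theta(M\setminus X)=1$ for all $X$.

Adding a set $Y$ to $X$ raises each term of the maximum by at most $\sigma_\theta(Y)$. Thus $f_\theta(X\cup Y)\le f_\theta(X)+f_\theta(Y)$ if $X$ or $Y$ costs less than $1/2$. Otherwise the right-hand side is at least $1$. So $f_\theta$ is subadditive.

Given a Gap-$\ell_\infty$ input $(x,z)$ with $D=K^2$, let $\theta_s=\e+(1-2\e)\e^2x_s$ and $\theta'_s=\e+(1-2\e)\e^2z_s$. Alice takes $u_1=\min\{f_\theta,1-\e\}$ and Bob takes $u_2=\min\{f_{\theta'},1-\e\}$. These valuations have the required form.

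Suppose that $|x_s-z_s|=D$, say $\theta_s=\e$ and $\theta'_s=1-\e$. Then $u_1(M\setminus A_s)=u_2(A_s)=1-\e$, so the pair is compatible. Suppose instead that $\|x-z\|_\infty\le1$. Then the costs under $\theta$ and $\theta'$ agree within a factor of $1+\e$. Hence $\min\{\sigma_\theta,1\}$ and $\min\{\sigma_{\theta'},1\}$ differ by at most $\e$, and so do $f_\theta$ and $f_{\theta'}$. It follows that $f_\theta(X)+f_{\theta'}(M\setminus X)\le1+\e$ for all $X$, so the pair is conflicting. The lower bound is $\Omega(N/K^4)$.
\end{proof}

The next proposition is the only place in this section where truthfulness is used. It says that a bidder's own hint has almost no effect on the value she receives. Let $\Lambda=\{1+k\e^2:k\in[K]\}$.

\begin{proposition}\label{prop:own}
Fix a bidder and the valuations of the others. Let $u\le1$ be subadditive, let $h,h'$ be any two hints, and let $\lambda$ be uniform in $\Lambda$. Then
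\[
\E\big[u(S(\lambda u+h'))\big]\ \ge\ \E\big[u(S(\lambda u+h))\big]-\e-2\eta/\e^2 .
\]
\end{proposition}

\begin{proof}
For fixed $\lambda$, apply \eqref{eq:wmon} to $t=\lambda u+h$ and $t'=(\lambda+\e^2)u+h'$. Since $|h'-h|\le\eta$, we get $\E[u(S(t'))]\ge\E[u(S(t))]-2\eta/\e^2$. Sum this over the $K-1$ smallest values of $\lambda$ and divide by $K$. One term is missing from each of the two averages, and it lies between $0$ and $1/K=\e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Bidders $3,\ldots,n$ have the zero valuation throughout, with all ranks and quotas equal to $0$. Choose a constant $R$ with $e^{2/R}\le2^{c_1/2}$, and let $\kappa=2\tau$. For $\g\le m^{1/(2R)}$ we have $\eta=O(m^{-1/2})$.

To \emph{run the mechanism with hints} $(h_1,h_2)$ means to draw $\lambda_1,\lambda_2\in\Lambda$ uniformly and independently, and to run it on $(\lambda_1u_1+h_1,\lambda_2u_2+h_2)$. Let $W=u_1(S_1)+u_2(S_2)$ for the resulting allocation $S$. If the pair is conflicting, then always $W\le1+\e$. Now suppose that it is compatible, with partition $O$. We consider three ways to draw the hints.

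\smallskip\noindent\emph{Matched hints.} For each item $j$, independently draw $r_j$ uniformly from $[R]$. The owner of $j$ in $O$ gives it rank $r_j$, and the other bidder gives it rank $r_j-1$. Set the quotas so that the hints point to $O$. The partition $O$ is optimal for $(\lambda_1u_1,\lambda_2u_2)$, because it gives both bidders their maximum value. By Lemma~\ref{lem:hint}, the profile is $\g$-stable. Its optimal welfare is at least $2(1-\e)$, and the welfare of the mechanism is at most $(1+\e)W+2\eta$. Hence
\[
\E[W]\ \ge\ \frac{(1+8\e)(1-\e)-2\eta}{1+\e}\ \ge\ 1+5\e-2\eta .
\]

\noindent\emph{Crossed hints.} Draw two independent matched pairs $(h_1,h_2)$ and $(h_1',h_2')$, and use $(h_1,h_2')$. By Proposition~\ref{prop:own}, $\E[u_1(S_1)]$ is at most $\e+2\eta/\e^2$ below its value under $(h_1',h_2')$. Likewise, $\E[u_2(S_2)]$ is at most this much below its value under $(h_1,h_2)$. For large $m$ we obtain $\E[W]\ge1+2\e$. Since $W\le2$, we have $\Pr[W>1+\e]\ge\e$.

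\smallskip\noindent\emph{Blind hints.} Each of the two bidders draws all her ranks and quotas uniformly and independently. Consider the event that for $i=1,2$, the ranks of $h_i$ are at least $1$ on $O_i$ and at most $R-1$ elsewhere, and each quota of $h_i$ counts the items of that rank in $O_i$. Its probability is
\[
\pi=\Big(\frac R{R+1}\Big)^{2m}(m+1)^{-2R}\ \ge\ 2^{-c_1m/2}(m+1)^{-2R}.
\]
Conditioned on this event, the two hints are independent and each has its matched distribution. So they are distributed exactly as crossed hints, and $\Pr[W>1+\e]\ge\e\pi$.

\smallskip
Drawing blind hints requires no knowledge of $O$. Alice and Bob run the mechanism $O(1/(\e\pi))$ times with blind hints, and compute $W$ after each run with $O(\log m)$ additional bits. They answer ``compatible'' if some run has $W>1+\e$. This solves the problem of Proposition~\ref{prop:worst}. Hence the mechanism communicates at least $\Omega(\e\pi2^{c_1m})-O(\log m)\ge2^{c_1m/3}$ bits. The theorem follows with $c=\min\{c_1/3,1/(2R)\}$.
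\end{proof}

The proof uses truthfulness only at profiles whose values are within $\eta=O(m^{-1/2})$ of those of a stable profile, on a scale where the optimal welfare is about $2$. Some requirement outside the stable profiles is necessary. To see this, run the highest-bidder rule and charge bidder $i$ the amount $W_{-i}-\sum_{k\ne i}v_k(S_k)$, where $W_{-i}$ is the welfare that the rule achieves without her. As in every VCG-based mechanism \cite{NR07}, her utility is the welfare minus a term that she cannot influence. So truthful reporting is an equilibrium at every $2$-stable subadditive profile, and it yields the optimum. The ratio drops from $1$ to at most $1/2$ once the equilibrium must persist in a vanishing neighborhood of these profiles.

\section{Separating Truthful Mechanisms from Algorithms}
\label{s:many}

\begin{theorem}\label{thm:many}
There are absolute constants $C,c>0$ with the following property. Let $n\ge2$, $\g\ge1$ and $0<\e\le1/10$. Let $b\ge C\frac n{\e^2}\big(\g^2+\log\frac n\e\big)$ be even, and let $m=bn(n+1)/2$. There are a class $\V_0$ of item-subadditive valuations and a class $\V_1$ of subadditive valuations on $m$ items such that for each $\V\in\{\V_0,\V_1\}$:
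\begin{enumerate}
\item[(a)] A deterministic protocol with $O(m)$ bits has ratio at least $1-2\e$ on every profile in $\V^n$.
\item[(b)] If a mechanism is TIE on $\V$ and communicates fewer than $2^{c\e^2b/n}$ bits, then on some $\g$-stable profile in $\V^n$ its ratio is at most $(1+3\e)/n$ for $\V=\V_0$, and at most $\frac12+\frac1{2n}+\e$ for $\V=\V_1$.
\end{enumerate}
\end{theorem}

In the construction, every two bidders share a block of items. The first proposes an index, and the second answers with a slot that determines how the block is split. This always gives a good allocation. However, the proposer dislikes some slots slightly, and would prefer an index whose answer she likes. Finding one is a disjointness problem. We show that if a mechanism often satisfies both bidders, the proposer could reach such an index by reporting a nearby valuation. A truthful mechanism must then give her the same gain when she is honest, and so it solves disjointness.

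\subsection{The Valuations}

Set
\[
\delta=\frac{\e^2}{20n},\qquad L=\lceil1/\delta\rceil,\qquad q=2nL+1,\qquad N=\lfloor e^{b/(400L)}\rfloor,\qquad\kappa=\frac{10}b,\qquad R=2 .
\]
Let $I$ be a set of $\sum_{r=0}^{2L}N^r$ \emph{indices}, and call the elements of $[q]$ \emph{slots}. If $C$ is large enough, then $\eta=270\g^2/b\le\delta$, $N\ge L^8$, and $|I|q\le2qe^{b/200}\le e^{b/100}$. So there is a code with a distinct set $X(a,s)\subseteq[b]$ for every index $a$ and slot $s$.

The items form disjoint blocks $B_{ik}$, $1\le i\le k\le n$, each of which is a copy of $[b]$. The block $B_{ii}$ is split into two halves $D_i$ and $E_i$. A \emph{base valuation} $u$ is specified by:
\begin{itemize}
\item a \emph{role} $i\in[n]$;
\item an \emph{answer table} $y_k:I\to[q]$ for each $k<i$;
\item a \emph{weight} $w(a,\vec s)\in[0,1]$ for each index $a$ and each vector of slots $\vec s=(s_k)_{k>i}$. We require a \emph{safe} index $a$, one with $w(a,\vec s)\ge1-\e$ for all $\vec s$.
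\end{itemize}
A \emph{target} with label $(a,\vec s)$ is a bundle that consists of $D_i$, the set $X(a,s_k)$ in $B_{ik}$ for each $k>i$, and the complement of $X(a_k,y_k(a_k))$ in $B_{ki}$ for each $k<i$. Here the indices $a_k$ are arbitrary. We define
\[
u(S)=\max\big\{w(a,\vec s)\,(1-\kappa|T\setminus S|)^+\ :\ T\text{ is a target with label }(a,\vec s)\big\}.
\]
Let $g(S)=\min\{g_0,\kappa|S|\}$, where $g_0=\kappa$ for $\V_0$ and $g_0=1$ for $\V_1$. The class consists of all valuations $\lambda(u+g+h)$, where $u$ is a base valuation, $h$ is a hint (possibly zero), and $\lambda\in\{0,\frac1L,\ldots,1\}$.

Note that $u\le1$, that adding an item raises $u$ by at most $\kappa$, and that $u(S)=0$ if $|S|\le2/\kappa=b/5$. In particular, $(u+g)(j)=\kappa$. If $g_0=\kappa$, then $g$ is constant on non-empty sets, so $u+g$ is item-subadditive. If $g_0=1$, then $u+g$ is subadditive. Indeed, if $|S|,|S'|<1/\kappa$, then $u(S\cup S')=0$ and we use the subadditivity of $g$. If $|S|\ge1/\kappa$, then $g(S\cup S')=g(S)$ and $u(S\cup S')\le u(S)+g(S')$. Adding a hint and scaling preserve both properties.

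We call a bidder \emph{served} if her base valuation is positive on her bundle. Her \emph{best target} is then the first one, in a fixed order, that attains the maximum. She misses fewer than $b/10$ of its items.

\begin{proposition}\label{prop:conflict}
Two served bidders have different roles. Suppose that their roles are $i<k$, and that the best target of the first has label $(a,\vec s)$. Then $s_k=y_i(a)$, where $y_i$ is the answer table of the second.
\end{proposition}

\begin{proof}
Two bidders cannot both miss fewer than $b/10$ of the $b/2$ items of $D_i$. For the second claim, the best target of the second bidder contains the complement of some $X(a',y_i(a'))$ in $B_{ik}$. Each item of $X(a,s_k)\setminus X(a',y_i(a'))$ lies in both targets, so one of the two bidders misses it. There are therefore fewer than $b/5$ such items. By the definition of a code, $(a,s_k)=(a',y_i(a'))$.
\end{proof}

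\begin{proof}[Proof of Theorem~\ref{thm:many}(a)]
Every bidder announces her role and her scale $\lambda$. For each role that is present, we select a bidder of largest scale. The selected bidder of role $i$ announces a safe index $a_i$. Then the selected bidder of role $k$ announces her answers $s_{ik}=y_i(a_i)$ for all $i<k$. For absent roles, these choices are arbitrary. This takes $O(n^2b)=O(m)$ bits.

We split $B_{ik}$ according to $X(a_i,s_{ik})$ and give $D_i$ to role $i$. Every selected bidder then holds a target of weight at least $1-\e$. We also give each of the $n$ bidders a different set $E_i$, on which $g$ equals $g_0$.

Let $A$ be the sum of the scales of the selected bidders, and let $G$ be $g_0$ times the sum of all scales. The welfare is at least $(1-\e)A+G$. Every scale is at most $A$, so by Proposition~\ref{prop:conflict} the optimal welfare is at most $A+G+n\eta A\le(1+\e)(A+G)$.
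\end{proof}

\subsection{The Lower Bound}

We define a random profile $\vv$. Independently for each $i\in[n]$, we draw the following \emph{data of bidder $i$}.
\begin{itemize}
\item A \emph{level} function $\ell_i:I\to\{0,\ldots,2L\}$. It is uniform among the functions with exactly $N^{2L-r}$ indices of level $r$ for every $r$.
\item Independently for each index $a$, a uniformly random pair $P_i(a)\subseteq[q]$ of distinct slots, and a uniformly random element $y_i(a)\in P_i(a)$.
\end{itemize}
The base valuation $u_i$ has role $i$, answer tables $y_1,\ldots,y_{i-1}$, and weights
\begin{equation}\label{eq:weights}
w_i(a,\vec s)=\frac{\lceil\ell_i(a)/2\rceil}L\Big(1-\e\cdot\one\big[s_k\in P_i(a)\text{ for some }k>i\big]\Big).
\end{equation}
Let $a_i^*$ be the first index with $\lceil\ell_i(a_i^*)/2\rceil=L$. It is safe. The partition $O$ gives $B_{ii}$ to bidder $i$. For $i<k$, it gives the set $X(a_i^*,y_i(a_i^*))$ in $B_{ik}$ to $i$ and the rest of that block to $k$.

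The hint $h_i$ gives rank $2$ to $O_i\cap B_{ik}$ for $k\ge i$, rank $1$ to all of $B_{ki}$ for $k<i$, and rank $0$ to the remaining items. Its quotas are $d_1=(i-1)b/2$ and $d_2=b+(n-i)b/2$. These hints point to $O$. We let $v_i=u_i+g+h_i$. Observe that $h_i$ depends only on the data of bidder $i$. Hence \emph{$\vv_{-i}$ depends on the data of bidder $i$ only through $y_i$}.

\begin{proposition}\label{prop:stable}
The profile $\vv$ is always $\g$-stable, and its optimal welfare is at least $n(1-\e+g_0)$.
\end{proposition}

\begin{proof}
We have $u_i(O_i)\ge1-\e$ for all $i$, and $u_n(O_n)=1$. In any allocation, each served bidder other than the last one has base value at most $1-\e$, by Proposition~\ref{prop:conflict} and because $y_i(a)\in P_i(a)$. Also, $g(O_i)=g_0$ is the maximum of $g$. So $O$ is optimal for $(u_i+g)_{i\in[n]}$, and Lemma~\ref{lem:hint} applies.
\end{proof}

Fix a TIE mechanism and a bidder $i<n$, and let $S$ be the allocation on $\vv$. Define
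\[
Z_i=u_i(S_i)\cdot\one[\text{some bidder }k>i\text{ is served}].
\]
We will show that $\E[Z_i]$ is small. We drop the subscript $i$ from $\ell_i,P_i,y_i,w_i$, and introduce two more valuations of bidder $i$. Both have the same role and answer tables as $v_i$, and no hint.
\begin{itemize}
\item The valuation $t^0=u^0+g$ has the weights \eqref{eq:weights}, with $\lfloor\ell(a)/2\rfloor$ in place of $\lceil\ell(a)/2\rceil$.
\item The valuation $t^1=u^1+g$ is defined like $t^0$, with $P'$ in place of $P$. If $\ell(a)$ is even, $P'(a)=P(a)$. If $\ell(a)$ is odd, $P'(a)$ is a fresh uniformly random pair from $[q]\setminus y(a)$.
\end{itemize}
Both belong to $\V$, since the index of level $2L$ is safe. Let $\Delta=\E[U(t^1)-U(t^0)]$, where the utilities are taken against $\vv_{-i}$.

The two roundings group the levels differently. When $\ell/2$ is rounded up, almost all indices with a given positive value have odd level. When it is rounded down, almost none do. The next two propositions use these two facts in turn.

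\begin{proposition}\label{prop:gain}
$\Delta\ge\e\E[Z_i]-6\delta$.
\end{proposition}

\begin{proof}
Since $t^0\le v_i$ pointwise, \eqref{eq:ic} gives $U(t^0)\le U(v_i)$. Applying \eqref{eq:ic} again, we get
\begin{equation}\label{eq:gain}
\Delta\ \ge\ \E[U(t^1)-U(v_i)]\ \ge\ \E\big[u^1(S_i)-u_i(S_i)\big]-\eta .
\end{equation}
If bidder $i$ is served, let $(a,\vec s)$ be the label of her best target. Its weight is positive, so $\ell(a)\ge1$. Call the outcome \emph{bad} if she is served and either $\ell(a)$ is even or some $s_k$ lies in $P'(a)$.

Condition on the function $\lceil\ell/2\rceil$, on $P$ and $y$, on the data of the other bidders, and on the coins of the mechanism. This fixes $\vv$, $S$ and $(a,\vec s)$. There are $N$ times as many indices of level $2r-1$ as of level $2r$, so $\ell(a)$ is even with probability $1/(N+1)\le\delta$. If $\ell(a)$ is odd, the fresh pair $P'(a)$ contains some $s_k$ with probability at most $2n/(q-1)\le\delta$. So the outcome is bad with probability at most $2\delta$.

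We claim that if the outcome is not bad, then $u^1(S_i)-u_i(S_i)\ge\e Z_i-\delta$. This is clear if bidder $i$ is not served. Otherwise, let $\omega=\lceil\ell(a)/2\rceil/L\ge w(a,\vec s)$. The weight of her best target in $u^1$ is $\omega-1/L\ge\omega-\delta$. Evaluating $u^1$ with this target proves the claim when $Z_i=0$. If $Z_i>0$, Proposition~\ref{prop:conflict} gives $s_k=y(a)\in P(a)$ for some $k>i$. Then $w(a,\vec s)=(1-\e)\omega$, so $\omega\ge(1+\e)w(a,\vec s)$. The same target now gives $u^1(S_i)\ge(1+\e)u_i(S_i)-\delta$, as claimed.

For a bad outcome, $u^1(S_i)-u_i(S_i)\ge-1\ge\e Z_i-2$. Substituting in \eqref{eq:gain}, we obtain $\Delta\ge\e\E[Z_i]-\delta-4\delta-\eta$.
\end{proof}

\begin{proposition}\label{prop:disj}
If $\Delta\ge4\delta$, the mechanism communicates $\Omega(\delta^2N)$ bits.
\end{proposition}

\begin{proof}
We first estimate utilities from allocations alone by randomly scaling the report, a device used in \cite{APTT03}. For $t\in\{t^0,t^1\}$, let $F_r=\E[t(S(\frac rLt))]\in[0,2]$ and $F(t)=\frac1L\sum_{r=1}^LF_r$, where the expectation is over the coins of the mechanism. By \eqref{eq:ic},
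\[
\tfrac1LF_{r-1}\ \le\ U\big(\tfrac rLt\big)-U\big(\tfrac{r-1}Lt\big)\ \le\ \tfrac1LF_r .
\]
Summing over $r$ gives $F(t)-2\delta\le U(t)-U(0)\le F(t)$. Hence $\E[F(t^1)-F(t^0)]\ge\Delta-2\delta\ge2\delta$.

Suppose that Alice holds $t$ and Bob holds $\vv_{-i}$. They draw $r$ uniformly from $[L]$ and simulate the mechanism on $(\frac rLt,\vv_{-i})$. If Alice receives the bundle $S'$, she announces ``accept'' with probability $t(S')/2$. The acceptance probability of this test is larger by at least $\delta$ on the distribution of $(t^1,\vv_{-i})$ than on that of $(t^0,\vv_{-i})$.

Now let $x,z\in\{0,1\}^{N+1}$ be an input of unique disjointness. With public coins, Alice and Bob draw:
\begin{itemize}
\item the data of all bidders other than $i$, and the function $\lfloor\ell/2\rfloor$;
\item for each $r<L$, a uniformly random partition of the $(N+1)N^{2L-2r-1}$ indices with $\lfloor\ell(a)/2\rfloor=r$ into equal groups numbered $1,\ldots,N+1$;
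\item independently for each index $a$, a uniformly random triple $(\alpha_a,\beta_a,\beta'_a)$ of distinct slots.
\end{itemize}
For an index $a$ in a group numbered $e$, Alice and Bob respectively set
\[
Q(a)=\begin{cases}\{\alpha_a,\beta_a\}&\text{if }x_e=0,\\ \{\alpha_a,\beta'_a\}&\text{if }x_e=1,\end{cases}
\qquad\qquad
y(a)=\begin{cases}\alpha_a&\text{if }z_e=0,\\ \beta_a&\text{if }z_e=1.\end{cases}
\]
For the index of level $2L$, both use the first case. Alice builds $t$ like $t^0$, with $Q$ in place of $P$. Bob builds $\vv_{-i}$, for which he needs only $y$ and the public data.

Unless $x_e=z_e=1$, the set $Q(a)$ is a uniformly random pair and $y(a)$ is a uniformly random element of it. If $x_e=z_e=1$, then $y(a)$ is uniform and $Q(a)$ is a uniformly random pair that avoids it. So for every disjoint input, $(t,\vv_{-i})$ has exactly the distribution of $(t^0,\vv_{-i})$. If the inputs intersect in coordinate $e$, declare the indices in the groups numbered $e$ to be those of odd level. This gives $\ell$ its correct distribution, and $(t,\vv_{-i})$ has exactly the distribution of $(t^1,\vv_{-i})$.

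Therefore $O(1/\delta^2)$ independent repetitions of the test solve unique disjointness. Each takes one run of the mechanism and one more bit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}(b)]
Since $N\ge L^8$, we have $\delta^2N\ge N^{3/4}=2^{\Omega(\e^2b/n)}$. So for suitable $c$ and $C$, Proposition~\ref{prop:disj} gives $\Delta<4\delta$ for each $i<n$. By Proposition~\ref{prop:gain}, $\E[Z_i]\le10\delta/\e=\e/(2n)$. The last served bidder has base value at most $1$, so $\sum_iu_i(S_i)\le1+\sum_{i<n}Z_i$. The expected welfare on the random profile is thus at most $1+\e/2+n\eta+ng_0$, and the same bound holds on some fixed profile in the support. This profile is $\g$-stable by Proposition~\ref{prop:stable}.

Recall that $\kappa\le\eta\le\delta$. For $g_0=\kappa$, the ratio is at most $\frac{1+\e}{n(1-\e)}\le\frac{1+3\e}n$. For $g_0=1$, it is at most $\frac{n+1+\e}{n(2-\e)}\le\frac12+\frac1{2n}+\e$.
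\end{proof}

\section{Mechanism Design for Stable XOS Valuations}
\label{s:xos}

A hint is tiny, yet it gives every item of a large bundle a noticeable marginal value. An XOS function cannot do this. As a result, the loss for XOS bidders vanishes as $\g$ grows, and we determine its rate.

\begin{theorem}\label{thm:xos}
Let $n\ge2$ and $\g\ge2$.
\begin{enumerate}
\item[(a)] EP2A has ratio at least $1-\frac1{\g-1}$ on all $\g$-stable XOS profiles.
\item[(b)] For sufficiently large even $m\ge40\g+2$, a mechanism that is TIE on XOS valuations and has ratio at least $1-\frac1{4000\g}$ on all $\g$-stable XOS profiles communicates $2^{\Omega(m)}$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) repeats a calculation from the Price of Anarchy analysis in \cite{FF20}. By Lemma~\ref{lem:ff}, EP2A offers bidder $i$ the items of $O_i$ at prices $p_j=\max_{k\ne i}v_k(j)$. Let $a\le v_i$ be additive with $a(O_i)=v_i(O_i)$. Then $a(j)\ge v_i(O_i)-v_i(O_i\setminus j)>(\g-1)p_j$ for $j\in O_i$. So buying all of $O_i$ gives utility at least $(1-\frac1{\g-1})v_i(O_i)$. The value of the bundle she chooses is no smaller than this.

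For part (b), we start from the standard embedding of disjointness into XOS valuations \cite{DNS10}. Bidders $3,\ldots,n$ have the zero valuation. The items are $B=[b]$, where $b=m-2$, and two special items $j_1,j_2$. Let $X_1,\ldots,X_N$ be a code with $N\ge e^{b/100}$. For an input $(x,z)$ of unique disjointness, define
\[
u_1(S)=\frac2b\max_{s:\,x_s=1}|S\cap X_s|,\qquad u_2(S)=\frac2b\max_{s:\,z_s=1}|S\cap(B\setminus X_s)|,
\]
and let $v_i(S)=3\g\cdot\one[j_i\in S]+u_i(S)$. These valuations are XOS. Run the mechanism on $(v_1,v_2)$, and let $W=u_1(S_1)+u_2(S_2)\le2$. If $x$ and $z$ are disjoint, then $W\le1.6$, because $|X_s\cup(B\setminus X_{s'})|\le4b/5$ for $s\ne s'$. We will show that $\E[W]\ge1.72$ otherwise. Then $W>1.6$ with probability at least $0.3$, so a constant number of runs solve unique disjointness, and the theorem follows.

Suppose that $x_s=z_s=1$, and let $A=X_s$ and $\mu=3\g/b$. Define
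\[
f(S)=\frac{|S\cap A|}{10b}+\frac{2\g}b\one[A\subseteq S],
\qquad
t(S)=\begin{cases}3\g+f(S)&\text{if }j_1\in S,\\ \mu|S\cap A|&\text{otherwise.}\end{cases}
\]
We have $f\le1/10$, all marginal values of $f$ are at most $\mu$, and $\mu|A|=3\g/2$. To see that $t$ is XOS, take the additive function with weight $\mu$ on each item of $A$. For each $S\ni j_1$, take also the additive function with weight $\mu$ on each item of $S\cap A$ and weight $t(S)-\mu|S\cap A|\ge0$ on $j_1$. By the bounds just stated, all these functions are at most $t$, and their maximum is $t$.

Next we show that $(t,v_2)$ is $\g$-stable. The partition $O_1=A\cup j_1$, $O_2=(B\setminus A)\cup j_2$ gives both bidders their maximum value. We have $t(j)=0$ on $O_2$ and $v_2(j)\le2/b$ on $O_1$. Let $S\ne O$. If $O_1\not\subseteq S_1$, the welfare drops by at least $2\g/b>(\g-1)\cdot2/b$. Otherwise $S_2\subsetneq O_2$, so the welfare drops strictly, and every misplaced item has singleton value $0$ for the bidder who holds it. Hence Lemma~\ref{lem:criterion} applies.

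The optimal welfare of $(t,v_2)$ is at most $8\g$. So the loss $\xi(S)=t(O_1)-t(S)$ of bidder $1$ satisfies $\E[\xi(S(t))]\le8\g/(4000\g)=1/500$. We claim that for every bundle $S$,
\[
0.9-20\,\xi(S)\ \le\ (v_1-t)(S)\ \le\ u_1(S).
\]
The upper bound is immediate. For the lower bound, if $j_1\in S$, then $(v_1-t)(S)\ge0.9-\frac2b|A\setminus S|$ and $\xi(S)\ge|A\setminus S|/(10b)$. If $j_1\notin S$, then $(v_1-t)(S)\ge-3\g/2$ and $\xi(S)\ge3\g/2$. This proves the claim. By \eqref{eq:wmon},
\[
\E[u_1(S(v_1))]\ \ge\ \E[(v_1-t)(S(v_1))]\ \ge\ \E[(v_1-t)(S(t))]\ \ge\ 0.9-\frac{20}{500}=0.86 .
\]
The same argument applies to bidder $2$ with $A=B\setminus X_s$. Hence $\E[W]\ge1.72$.
\end{proof}

\end{document}
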